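# Universal Offline Samples for Deeply Nested Non-Expansive Aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

A middleware for approximate query processing, such as VerdictDB, draws its samples before it sees a query. For a single bounded average, a small sample suffices at any data size. For aggregates nested $D$ levels deep, the standard estimators use samples that grow exponentially in $D$. We determine the necessary size for nested averages over a fixed grouping hierarchy, where each level applies a 1-Lipschitz function to one aggregate and all values lie in $[0,1]$.

We give a sampling plan with $D^{O(\log(1/\varepsilon))}$ draws that depends only on $D$ and $\varepsilon$. The resulting sample answers each such query within additive error $\varepsilon$, with probability at least $3/4$. Conversely, for large $D$ and $2^{-\sqrt D}\le\varepsilon\le 1/8$, every synopsis with this guarantee needs $D^{\Omega(\log(1/\varepsilon))}$ bits in the worst case, whether or not it is a sample. For any fixed Lipschitz constant above one, the required size becomes exponential in $D$. The constants in the upper bound are very large, so the contribution is theoretical.

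## 1 Introduction

Park, Mozafari, Sorenson and Wang [1] proposed that approximate query processing (AQP) should be universal: samples prepared offline should serve a wide class of SQL queries on any engine. That class includes nested aggregates. Their rewriting carries subsample identifiers through an inner `group by`, but it does not say which sample makes a nested answer accurate, or how large that sample must be. We answer both questions for non-expansive queries, up to a constant factor in the exponent.

**Challenges —** The first challenge is *bias*. A nonlinear function of a noisy inner average is biased, and sampling more outer groups does not help. The second is *depth*. Drawing even two subgroups from every sampled group costs $2^D$ rows. The third is *commitment*. The query decides which levels need extra draws, and it arrives after the sample is stored.

**Design Criteria —** The pattern of draws must be fixed before the query is known. Its size must not depend on the number of rows or groups. Its guarantee must hold for every data set, with no appeal to a large-sample limit.

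**Our Approach —** We reduce the error in stages. Given estimates with error $\delta$ at all groups, the remaining error is itself a nested query with range $[-\delta,\delta]$. It therefore suffices to beat the trivial estimate of such a query by a constant factor, using a polynomial number of draws.

We reduce that task to estimating a *clipped sum*. To estimate a clipped sum, we find a stopping point before which all expected gains are bounded. The search takes several rounds, whose main cost factors are $2,4,16,256,\dots$, ending at about $D$. Their product is polynomial.

**Contributions —**

1. We construct a query-independent sample of size $D^{O(\log(1/\varepsilon))}$ for the queries of Section 2.2 (Theorem 1). At each fixed accuracy, its size is polynomial in the depth.
2. We prove a lower bound for arbitrary synopses, which matches this exponent up to a constant factor for large $D$ and $2^{-\sqrt D}\le\varepsilon\le1/8$ (Theorem 3(a)).
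3. We show that Lipschitz constant one is the exact boundary for polynomial size at constant accuracy (Theorem 3(b)).

Section 2 gives the model and the main theorem. Section 3 explains how plans are assembled. Sections 4 and 5 construct the estimator, and Section 6 gives the lower bound. Sections 7 and 8 discuss related and future work. The proofs are in Appendix A.

## 2 Overview

### 2.1 Architecture

The data and a fixed grouping hierarchy define a *group tree* of depth at most $D$. The root is the table, the children of a group are its subgroups, and the leaves are rows. Each internal node $v$ has a probability distribution $\pi_v$ on its children.

A *plan* is a finite rooted tree, and its *size* is its number of nodes. To execute a plan at $v$, assign $v$ to the plan's root. Each child of a plan node holding $u$ then receives an independent draw from $\pi_u$. A draw at a leaf repeats that leaf. The stored sample is the executed plan, together with the attributes of the nodes drawn.

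### 2.2 Supported Queries

A query assigns a value $V_v\in[0,1]$ to each leaf and a 1-Lipschitz function $f_v:[0,1]\to[0,1]$ to each internal node. These may depend arbitrarily on the node's key and attributes. The answer is the root value of

$$V_v=f_v\Big(\sum_c\pi_v(c)V_c\Big).\tag{1}$$

For example, with prices scaled to $[0,1]$:

```sql
select avg(v) from (
  select state, least(avg(v), 0.3) as v from (
    select state, city, abs(avg(price) - 0.5) as v
    from orders group by state, city) c
  group by state) s;
```

| | |
|---|---|
| **aggregates** | `avg` (uniform $\pi_v$); `sum` divided by the group's row count ($\pi_v$ proportional to subgroup size) |
| **functions** | caps, floors, absolute deviations, and any 1-Lipschitz user-defined function |
| **not covered** | discontinuous tests on aggregates, `min`/`max` across subgroups, filters that change $\pi_v$, and functions of several aggregates |

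### 2.3 Workflow

The plan is executed once, offline. At query time, an estimator evaluates the query's functions and leaf values at sampled nodes only.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $D\ge2$ and $0<\varepsilon\le1/2$, some plan of size at most $D^{C\log_2(1/\varepsilon)}$ and some estimator have the following property. For every group tree of depth at most $D$ and every query (1), the estimate is within $\varepsilon$ of the answer with probability at least $3/4$.*

The query must be chosen independently of the sample. To serve $M$ such queries with total failure probability $\alpha$, store $O(\log(2M/\alpha))$ independent executions and report medians.

The proof does not use finiteness of the group tree. It applies to nested expectations of any process that can be simulated from a given history.

## 3 Sample Preparation

### 3.1 Background: Processes and Labels

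A *process* is a sequence of random records $R_0,\dots,R_H$, where the next record can be drawn given any history. A random path down the group tree is an example. We write $\mathbb E_t$ and $\Pr_t$ for conditioning on the history through level $t$. We also write $x\wedge y=\min(x,y)$ and $\operatorname{clip}_b(y)=\max(-b,\min(b,y))$.

A *label* at level $t$ is a number computed from the history and from fresh side simulations that branch off at $t$. Appending labels to the records gives a new process. It can again be simulated, at a higher cost per record.

Given the history, side simulations are independent of the future of the old process. Adding labels therefore leaves conditional expectations of old quantities unchanged, and old martingales remain martingales.

Every side simulation runs for its full prescribed length, even when the estimator ignores part of it. All the draws together therefore form a fixed plan.

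### 3.2 Idealized Labels

Most labels have a *target* and a *tolerance*. In the analysis, a label that misses its tolerance is replaced by its target, including inside side simulations. Targets are defined with respect to this idealized process.

The real and idealized runs agree unless a replacement occurs. We analyze the idealized run and bound the probability of any replacement by a union bound.

## 4 Error Reduction: Principle

### 4.1 Clipped Sums

Let $r_t\in[-1,1]$ be a *reward* determined by the history at level $t$. Its clipped sum is

$$W_H=0,\qquad W_t=\operatorname{clip}_1(r_t+\mathbb E_tW_{t+1}).\tag{2}$$

**Theorem 2.** *For every $H\ge2$ there is a plan of size $H^{O(1)}$, depending only on $H$, from which $W_0$ can be estimated within $1/32$ with probability at least $7/8$. This holds for every process, every choice of rewards, and every value of $R_0$.*

Section 5 gives the construction. We first explain why this special case is enough.

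### 4.2 From Clipped Sums to Nested Queries

**Core Idea —** A 1-Lipschitz map of $[-1,1]$ to itself either has a noticeably shorter range, or is close to $y\mapsto\pm y$. In the first case we can beat the trivial estimate without looking deeper. In the second, a sign, a shift and a clip track the map well enough.

For a 1-Lipschitz $g:[-1,1]\to[-1,1]$, define a pair $(r,s)$ as follows.

- If $|g(1)-g(-1)|\ge7/4$, let $s=\operatorname{sign}(g(1)-g(-1))$ and $r=g(0)$.
- Otherwise, let $s=0$ and $r=\operatorname{clip}_{1/2}\big((g(-1)+2g(0)+g(1))/4\big)$.

**Lemma 1.** *Let $g_t$ be such maps, determined by the history at $t$ and constant at the last level. Let $(r_t,s_t)$ be their pairs, and put*

$$U_t=g_t(\mathbb E_tU_{t+1}),\qquad Q_t=\operatorname{clip}_{1/2}(r_t+s_t\mathbb E_tQ_{t+1}).$$

*Then $|r_t|\le1/2$ and $|U_t-Q_t|\le15/16$ at every level.*

The bound does not grow with the depth. Moreover, put $\gamma_0=1$ and $\gamma_t=s_0\cdots s_{t-1}$. Since clipping is an odd function, $2\gamma_tQ_t$ is the clipped sum with rewards $2\gamma_tr_t$.

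Applying Theorem 2 to the residual query will thus multiply the error by $31/32$ and the sample size by $D^{O(1)}$. Theorem 1 follows after $O(\log(1/\varepsilon))$ stages.

## 5 Error Reduction Advanced

We now estimate (2). Fix $\eta=10^{-4}$ and condition on $R_0$. By appending zero rewards, assume that $H=2^L$, where $L$ is a sufficiently large power of two. This increases $H$ only polynomially.

Define the accumulated reward and the clipped amount by

$$X_t=\sum_{u<t}r_u,\qquad k_t=r_t+\mathbb E_tW_{t+1}-W_t.$$

We have $|k_t|\le1$. Also, $k_t>0$ forces $W_t=1$, and $k_t<0$ forces $W_t=-1$.

Let $\sigma$ be the first $t$ with $\sum_{u<t}|k_u|\ge2$, or $H$ if there is none. With $\overline W_t=W_t-\sum_{u<t}k_u$,

$$X+\overline W\text{ is a martingale},\qquad |\overline W_t|\le4\quad(t\le\sigma).\tag{3}$$

The conditional expected gain of $X$ between two stopping times up to $\sigma$ is therefore at most 8 in absolute value. The estimator cannot observe $\sigma$. We construct an observable substitute that rarely comes earlier and still has bounded expected gains.

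### 5.1 Removing Noise

Along a single path, $X$ can fluctuate polynomially in $H$. We first subtract a martingale that leaves only logarithmic fluctuations.

For a dyadic interval $I$ starting at $t$, define $A_I$ as a function of the history at $t$. If $|I|=1$, let $A_I=r_t$. If $I$ has left half $I'$ and right half $I''$, let

$$A_I=\operatorname{clip}_8(A_{I'}+\mathbb E_tA_{I''}),\qquad \rho_I=A_{I'}+\mathbb E_tA_{I''}-A_I.\tag{4}$$

This recursion has depth only $L$. The constant 8 comes from (3).

**Lemma 2.** *There is an absolute integer $c_1\ge80$ with the following property. Labels costing $H^{O(1)}$ draws per record determine a stopping time $\sigma_0$ and numbers $\widehat Z_t$. There is an adapted process $Z$ such that $X-Z$ is a martingale and*

$$\Pr(\sigma_0<\sigma)\le\eta,\qquad |\widehat Z_t-Z_t|\le\tfrac14,\qquad |Z_t|\le c_1L\quad(t\le\sigma_0).$$

Throughout Section 5.2 and its proof, we freeze $X$, $\overline W$, $Z$ and $\widehat Z$ at $\sigma_0$. Property (3) still holds.

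### 5.2 From Logarithmic to Constant Gains

**Definition 1 (Cut System).** A *cut system* is a random set of levels containing 0, where membership of $t$ is decided by the history at $t$. Let $t^+$ be the first cut after $t$, or $H$ if there is none. The system is *$s$-safe* if

$$|\mathbb E_t[X_\tau-X_t]|\le s$$

for every $t$, every history, and every stopping time $\tau$ with $t\le\tau\le t^+$. Its *weight* is the expected number of cuts in $[0,\sigma)$.

By Lemma 2, the system $\{0\}$ is $2c_1L$-safe and has weight one. We repeatedly halve the safety parameter.

Let $m$ divide $L$, and suppose we have a $2c_1m$-safe system. Put $B=H^{1/m}$ and $a=64c_1m$. Write $x^{(i)}$ for the least multiple of $B^i$ that is at least $x$. One round has four parts.

**Windows —** Every 32nd old cut, starting with 0, opens a *window*. The window ends at the level $\omega$ where the next one opens, or at $\omega=H$. Splitting at the old cuts gives

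$$|\mathbb E_t[X_\tau-X_t]|\le a\tag{5}$$

for $t$ in the window and every stopping time $\tau\in[t,\omega]$ of the old process.

**Look-ahead —** Fix a window and a scale $0\le i<m$. For each multiple $x$ of $B^i$ at or after the window's opening, put

$$G^i_x=\mathbb E_x\big[X_{x^{(i+1)}\wedge\omega}-X_{x\wedge\omega}\big].$$

Then $|G^i_x|\le a$. If $x\ge\omega$ or $B^{i+1}$ divides $x$, this quantity is zero and we set $\widehat G^i_x=0$. Otherwise, $\widehat G^i_x$ is a label with target $G^i_x$ and tolerance 1. It averages $O(L^4)$ simulated increments of $\widehat Z$ over the same interval.

**Jumps —** A *run* at scale $i$ is a maximal sequence of consecutive multiples of $B^i$ lying in one window and one block $[jB^{i+1},(j+1)B^{i+1})$. Each point of a run has an *anchor*. At the first point $x$, the anchor is $\widehat G^i_x$.

A point $x$ *jumps* if $\widehat G^i_{x+B^i}$, taken for the same window, differs from the anchor of $x$ by more than 19. If it jumps, the next point of the run takes this new value as its anchor. Otherwise the anchor is kept.

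**Ghost continuations —** At each point $x$ of each run, simulate $2a$ independent continuations of the old process to level $x+B^i$, including the value $\widehat G^i$ there. Raise an *alarm* at $x$ if $x$ jumps in any of them. The new cuts are the window openings and the alarms.

**Lemma 3.** *There is an absolute constant $c_2$ such that, if the old system is $2c_1m$-safe with weight at most $c_2(2m)^4$, then the new system is $c_1m$-safe with weight at most $c_2m^4$. The round multiplies the cost of a full path by at most $BL^{O(1)}$.*

We run the rounds $m=L,L/2,\dots,1$. The product of their values of $B$ is at most $H^2$.

### 5.3 Narrowing the Clip

Once expected gains are bounded, the unclipped sum solves (2) with a larger constant clipping level. We lower that level to one in a constant number of small steps.

**Lemma 4.** *Let $\widehat\sigma\le H$ be an observable stopping time with $|\mathbb E_t[X_{\widehat\sigma}-X_t]|\le a_*$ for all $t\le\widehat\sigma$, where $a_*$ is an absolute constant. Labels that multiply the cost of a path by $H^{O(1)}$ give an estimate $W'_0$ with*

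$$|W'_0-W_0|\le3\eta+2\Pr\nolimits_0(\widehat\sigma<\sigma).$$

## 6 Optimality

A *synopsis* is any string of at most $S$ bits computed from the data before the query is known. Its construction and its estimator may use unlimited computation and shared random bits.

Consider tables with $2^D$ rows, keyed by $(x_1,\dots,x_D)\in\{0,1\}^D$, with one Boolean data column. The groups are the key prefixes, and every $\pi_v$ is uniform.

**Theorem 3.** *Suppose a synopsis answers each query on each such table within $\varepsilon$, with probability at least $2/3$.*

*(a) If $k\le D$ is a nonnegative integer and $\varepsilon<2^{-k-1}$, then*

$$S\ge\frac1{13}\sum_{j\le k}\binom Dj.$$

*(b) If the functions may be $(1+\gamma)$-Lipschitz, with $\gamma>0$, and $\varepsilon<1/2$, then*

$$S\ge\frac1{13}\,2^{\lfloor D/(g+1)\rfloor},\qquad g=\lceil1/\log_2(1+\gamma)\rceil.$$

For $2^{-\sqrt D}\le\varepsilon\le1/8$, take $k=\lceil\log_2(1/\varepsilon)\rceil-2$. Then $\frac13\log_2(1/\varepsilon)\le k\le\sqrt D$, so $S\ge D^{k/2}/13$.

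On these tables, an executed plan of size $S$ is a synopsis of at most $S$ bits, because its draws can use the shared randomness. For large $D$ and $\varepsilon$ in this range, the optimal plan size and the optimal synopsis size are therefore both

$$D^{\Theta(\log(1/\varepsilon))}.$$

## 7 Related Work

**Approximate Query Processing —** VerdictDB [1] supplies the setting of offline samples and nested queries. Following relationships from sampled rows goes back to join synopses [2]. Huang et al. [3] study optimal offline samples for flat two-table joins and explicitly set nested queries aside. Wake [4] processes deeply nested aggregates online. Here the sample is fixed first, and the question is its dependence on depth.

**Nested Expectations —** Equation (1) is a repeatedly nested expectation. The bound for plain nested Monte Carlo with Lipschitz functions has an exponent of $1/\varepsilon$ linear in $D$ [5]. Syed and Wang [6] obtain nearly $\varepsilon^{-2}$ cost at fixed depth and note that their cost is exponential in $D$. Later multilevel methods [7, 8] also concentrate on the dependence on accuracy. For fixed $D$ and very small $\varepsilon$, these bounds are better than Theorem 1.

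The closest results with polynomial dependence on depth restrict the functions. Beck, Jentzen and Kruse [9] treat time-discretization maps such as $y\mapsto y+h(y)/D$. Goldberg and Chen [10] treat optimal stopping, where $f_v(y)=\min(z_v,y)$, with cost $\exp(O(\varepsilon^{-2}))D^{O(1/\varepsilon)}$. Theorem 1 covers all scalar 1-Lipschitz maps of $[0,1]$, including non-monotone ones, with an exponent logarithmic in $1/\varepsilon$.

**Borrowed Techniques —** Our telescoping estimators are multilevel Monte Carlo [11]. Recursion (2) is a discrete doubly reflected backward equation, or Dynkin game [12], and Lemma 4 ends with the usual comparison argument for such equations. Splitting an interval into one piece per scale is standard for range queries [13]. Ghost continuations adapt the ghost-sample idea [14]. The lower bound uses augmented indexing [15], with an ordering of monomials analogous to successive cancellation in polar codes [16].

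## 8 Conclusion

For scalar non-expansive nested averages with bounded values, an offline sample of size $D^{O(\log(1/\varepsilon))}$ suffices. For large $D$ and $2^{-\sqrt D}\le\varepsilon\le1/8$, no synopsis improves the exponent by more than a constant factor in the worst case.

**Future work —** The constant in Theorem 1 is far too large for deployment. It would be useful to reduce it, to allow filters that change group weights, and to determine the optimal size when queries have short descriptions. Our lower bound uses predicates that can be long.

## Appendix A: Proofs

### Lemma 1 (a clipped sum tracks the query within 15/16)

*Proof.* We use backward induction and drop the index $t$.

Suppose $s=0$, which includes the last level. For $y\in[0,1]$,

$$|g(y)-(g(0)+g(1))/2|\le1/2,$$

and the analogous bound holds on $[-1,0]$. Both centers lie within $|g(1)-g(-1)|/4\le7/16$ of $w=(g(-1)+2g(0)+g(1))/4$. Hence $|U-w|\le15/16$. Clipping $w$ to $[-1/2,1/2]$ preserves this bound, since $|U|\le1$.

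Suppose $s=\pm1$, and put $h(y)=g(sy)$. Then $h(1)\ge3/4$ and $h(-1)\le-3/4$. The Lipschitz property gives $|h(y)-y|\le1/4$, so $|r|\le1/4$.

Let $y=s\mathbb E_tU_{t+1}$ and $z=s\mathbb E_tQ_{t+1}$. Then $U=h(y)$ and $|y-z|\le15/16$. There are three cases.

- If $Q=1/2$, then $U-Q\le1/2$.
- If $y<0$, then $U\le1/4$, so $U-Q\le3/4$.
- Otherwise $Q\ge r+z$ and $U\le r+y$, so $U-Q\le15/16$.

The bound on $Q-U$ is symmetric. ∎

In Lemmas 2–4, we choose the numbers of simulations so that each label with a target misses its tolerance with probability at most $2^{-L^2}$.

### Lemma 2 (noise removal)

*Proof.* **The martingale.** Let $\rho_t$ be the sum of $\rho_I$ over dyadic intervals of length at least two starting at $t$. Let $\mathcal P_t$ be the partition of $[t,H)$ into maximal dyadic intervals, and set

$$\Gamma_t=\sum_{J\in\mathcal P_t}\mathbb E_tA_J,\qquad Z_t=\sum_{u<t}\rho_u-\Gamma_t.$$

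There are at most $L$ terms in $\Gamma_t$, so $|\Gamma_t|\le8L$.

Split the first interval of $\mathcal P_t$ repeatedly along its left halves. This produces $[t,t+1)$ and some right halves. Those right halves, with the other intervals of $\mathcal P_t$, form $\mathcal P_{t+1}$. By (4),

$$\Gamma_t=r_t-\rho_t+\mathbb E_t\Gamma_{t+1}.$$

Thus $X-Z$ is a martingale.

**The clipped amounts.** For $I=[t,e)$, put

$$a_I=\mathbb E_t[X_{e\wedge\sigma}-X_{t\wedge\sigma}],\qquad d_I=|A_I-a_I|.$$

We have $a_I=a_{I'}+\mathbb E_ta_{I''}$, and $|a_I|\le8$ by (3). Since $a_I$ lies in the clipping interval,

$$|\rho_I|+d_I=|A_{I'}+\mathbb E_tA_{I''}-a_I|\le d_{I'}+\mathbb E_td_{I''}.$$

Multiply by $\mathbf 1\{t<\sigma\}$, take expectations, and sum over all $I$ with $|I|\ge2$. On the right, non-unit intervals starting before $\sigma$ cancel against the left. Unit intervals starting before $\sigma$ have $d_I=0$.

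The remaining terms are right halves that start at or after $\sigma$, although their parents start before it. A path has at most one of these per dyadic length, and each has $d_I=|A_I|\le8$. Therefore

$$\mathbb E\sum_{t<\sigma}|\rho_t|\le8L.\tag{6}$$

**Estimation.** We construct estimators $\widehat A_{I,n}\in[-8,8]$ whose conditional root-mean-square error is at most $8\cdot2^{-n}$. For $n=0$, return zero. For $n\ge1$ and $|I|=1$, return $r_t$. Otherwise return

$$\operatorname{clip}_8\Big(\widehat A_{I',n+2}+\sum_{\ell=1}^{n+2}M_\ell\Big).$$

Here $M_\ell$ averages $18\cdot8^{n+2-\ell}$ independent copies of $\widehat A_{I'',\ell}-\widehat A_{I'',\ell-1}$. Each copy simulates a fresh path to the midpoint of $I$ and runs both estimators there.

We check the error by induction on $|I|$. Put $\xi=8\cdot2^{-n-2}$. Each difference has $L^2$ norm at most $24\cdot2^{-\ell}$, so $\sum_\ell M_\ell$ has variance at most $\xi^2$. Its mean telescopes to within $\xi$ of $\mathbb E_tA_{I''}$. The left half contributes error at most $\xi$. The total is at most $3\xi\le8\cdot2^{-n}$.

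For $|I|=2^d$, the number of draws satisfies

$$T(d,n)\le T(d-1,n+2)+\sum_{\ell=1}^{n+2}18\cdot8^{n+2-\ell}\big(2^d+T(d-1,\ell)+T(d-1,\ell-1)\big).$$

Induction gives $T(d,n)\le K^d16^n$ for an absolute constant $K$.

Both $\rho_t$ and $\Gamma_t$ are signed sums of $O(L)$ terms $\mathbb E_tA_J$, with $J$ starting at or after $t$. Estimate each term by averaging $H^{O(1)}$ copies of $\widehat A_{J,n}$ on fresh continuations, with $n=O(L)$. Hoeffding's inequality gives labels $\widehat\rho_t,\widehat\Gamma_t$ with tolerance $1/(8H)$ at polynomial cost. Hence $\widehat Z_t=\sum_{u<t}\widehat\rho_u-\widehat\Gamma_t$ is within $1/4$ of $Z_t$.

Finally, let $\sigma_0$ be the first $t$ with $\sum_{u\le t}|\widehat\rho_u|>9L/\eta$, or $H$ if there is none. By (6) and Markov's inequality, $\Pr(\sigma_0<\sigma)\le\eta$. For $t\le\sigma_0$, we have $|Z_t|\le9L/\eta+1+8L$. Take $c_1=9/\eta+9$. ∎

### Lemma 3 (one round of cuts)

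*Proof.* **Cost.** Since $X-Z$ is a martingale, the mean of a simulated increment of $\widehat Z$ is within $1/2$ of $G^i_x$. The increment is $O(L)$ in absolute value, so $O(L^4)$ copies give the required confidence.

Let $c(t)$ be the fixed cost of an old record at level $t$. At each scale, level $t$ lies in the simulation range of at most $B$ look-ahead labels. Ghost continuations draw each level a further $2a$ times and repeat each look-ahead label $2a$ times. As $m\le L$ and $a=O(L)$, a new path costs at most $BL^{O(1)}\sum_tc(t)$.

**Jumps are unlikely before an alarm.** Fix a level $t$ and a scale. For a point $x>t$ of that scale, let $p_x$ be the probability that $x$ jumps, given the information at $x$ before its ghosts are drawn. The real continuation and the $n=2a$ ghosts are conditionally independent, and each jumps with probability $p_x$.

Let $F_x$ be the event that $(t,x)$ contains no cut. Using $np(1-p)^n\le1-(1-p)^n$, we get

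$$
\begin{aligned}
\Pr\nolimits_t(\text{some }x\in(t,t^+)\text{ jumps})
&\le\sum_x\mathbb E_t[\mathbf 1_{F_x}p_x(1-p_x)^n]\\
&\le\frac1n\sum_x\Pr\nolimits_t(F_x\text{ and }x\text{ is a cut})\le\frac1{2a}.
\end{aligned}\tag{7}
$$

The last step holds because the events in the sum are disjoint.

**Safety.** Fix a history at $t$ and a stopping time $\tau\in[t,t^+]$. The event $\tau=t$ is decided at $t$, so we may assume $\tau\ge u:=t+1$. Let $\omega$ end the window containing $t$. Window openings are cuts, so $\tau\le\omega$.

For $x=u$ or $x=\tau$, the levels $x=x^{(0)}\le\dots\le x^{(m)}=H$ are stopping times. Telescoping $X_\omega-X_x$ along them and subtracting gives

$$\mathbb E_t[X_\tau-X_u]=\sum_{i<m}\mathbb E_t\big[G^i_{u^{(i)}}-G^i_{\tau^{(i)}}\big].\tag{8}$$

Every multiple of $B^i$ in $[u^{(i)},\tau^{(i)})$ lies in $(t,t^+)$. Suppose none of them jumps.

If no block boundary lies strictly between $u^{(i)}$ and $\tau^{(i)}$, their values of $\widehat G^i$ coincide or are within 19 of a common anchor. Otherwise, compare each endpoint with the nearest block boundary between them, where $\widehat G^i=0$. Each endpoint value then has absolute value at most 38. In both cases the values differ by at most 76, and their targets differ by at most 78.

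If some point jumps, the targets differ by at most $2a$. By (7), each term of (8) is at most 79 in absolute value. The step from $t$ to $u$ adds at most one. The new system is therefore $(79m+1)$-safe, and $79m+1\le c_1m$.

**Weight.** Fix a scale $i$ and a run whose first point is $x_0<\sigma$. Let $\zeta$ be the earlier of its window end and its block end. Define

$$\Xi=\mathbf 1\{\sigma<\zeta\}\,\mathbb E_\sigma[X_\zeta-X_\sigma],\qquad C_x=\mathbb E_x\Xi\quad(x\ge x_0).$$

By (5), $|\Xi|\le a\mathbf 1\{\sigma<\zeta\}$. For a run point $x\le\sigma$ that is not a block boundary,

$$|G^i_x-C_x|=|\mathbb E_x[X_{\zeta\wedge\sigma}-X_x]|\le8$$

by (3). Thus $|\widehat G^i_x-C_x|\le9$. If $x_0$ is a block boundary, redefine $C_{x_0}=0$, so the same bound holds there. It also holds when $x\ge\zeta$ and $\zeta\le\sigma$, since both quantities vanish.

Consider a jumping point $x<\sigma$. Unless $\sigma<(x+B^i)\wedge\zeta$, the bound applies both at $x+B^i$ and at the point where the anchor was set. Between these two points, $C$ changes by more than $19-18=1$. A path has at most one exceptional point at this scale.

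Successive jumps delimit disjoint intervals with stopping-time endpoints. By orthogonality of martingale increments, the squared changes of $C$ over these intervals have conditional expected sum at most $\mathbb E_{x_0}\Xi^2$. This also holds when the first change is measured from zero. The run therefore has at most $a^2\Pr_{x_0}(\sigma<\zeta)$ non-exceptional jumps before $\sigma$, in expectation.

Different runs have disjoint intervals $[x_0,\zeta)$, and at most one contains $\sigma$. So the expected number of jumping points before $\sigma$ is at most $a^2+1$ per scale.

An alarm at $x$ has conditional probability at most $2ap_x$. Adding the window openings, the new weight is at most

$$1+\frac{c_2(2m)^4}{32}+2am(a^2+1).$$

This is at most $c_2m^4$ for $c_2=10(64c_1)^3$. ∎

### Lemma 4 (narrowing the clip)

*Proof.* Choose a constant integer $N$ with $b_0=1+N\eta\ge a_*+1$, and let $\beta=\eta/(2H(N+1))$. We maintain labels $W'_t$, equal to zero for $t\ge\widehat\sigma$. After $j$ steps, with $b=b_0-j\eta$, they satisfy $|W'_t|\le b$ and

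$$r_t+\mathbb E_tW'_{t+1}-W'_t=k'_t+e_t\qquad(t<\widehat\sigma).$$

Here $|e_t|\le2(j+1)\beta$. We require that $k'_t>0$ only if $W'_t\ge b-2\eta$, and $k'_t<0$ only if $W'_t\le-b+2\eta$.

Initially, let $W'_t$ estimate $\mathbb E_t[X_{\widehat\sigma}-X_t]$ with tolerance $\beta$, and take $k'=0$.

For one step, call a level $t<\widehat\sigma$ *high* if $W'_t\ge b-2\eta$ and *low* if $W'_t\le-b+2\eta$. Set $\Delta_t=-\eta$ at high levels, $\Delta_t=\eta$ at low levels, and $\Delta_t=0$ from $\widehat\sigma$ onward. At any other level, let $\Delta_t$ be the conditional expectation of the next value prescribed in this way.

Let $\widehat\Delta_t\in[-\eta,\eta]$ be exact where $\Delta_t$ is prescribed, and a label with tolerance $\beta$ elsewhere. Replace $W'$ by $W'+\widehat\Delta$.

The new values are bounded by $b-\eta$. High and low levels keep their distance from the new clipping level. The left side of the displayed equation changes by $\mathbb E_t\widehat\Delta_{t+1}-\widehat\Delta_t$. This change is nonnegative at high levels and nonpositive at low levels, where we add it to $k'_t$. Elsewhere it has magnitude at most $2\beta$, and we add it to $e_t$. The invariant is preserved.

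After $N$ steps, $b=1$ and $|e_t|\le\eta/H$. Each of the $N+1$ sets of labels uses $H^{O(1)}$ continuations per level, which gives the cost bound.

To compare with $W$, let $\tau$ be the first level where $k_t<0$ or $k'_t>0$, capped at $\sigma\wedge\widehat\sigma$. Before $\tau$ we have $k_t\ge0$ and $k'_t\le0$, so

$$W_0-W'_0\le\mathbb E_0\Big[W_\tau-W'_\tau-\sum_{t<\tau}|k_t|\Big]+\eta.$$

We bound the bracket according to why $\tau$ occurred.

- If $k_\tau<0$, then $W_\tau=-1$, and the bracket is at most zero.
- If $k'_\tau>0$, then $W'_\tau\ge1-2\eta$, and it is at most $2\eta$.
- If $\tau=\sigma$, either the sum is at least two, or $\tau=H$ and both values vanish. It is at most zero.
- If $\tau=\widehat\sigma<\sigma$, it is at most two.

This proves the bound on $W_0-W'_0$. The other direction is symmetric. ∎

### Theorem 2 (a polynomial plan for clipped sums)

*Proof.* Apply Lemma 2, then Lemma 3 with $m=L,L/2,\dots,1$. The rounds multiply the cost by at most $H^2L^{O(\log L)}=H^{O(1)}$. They produce a $c_1$-safe system of weight at most $c_2$.

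Put $N_0=\lceil c_2/\eta\rceil$. Let $\widehat\sigma$ be the earlier of $\sigma_0$ and the $(N_0+1)$st cut, taking the latter to be $H$ if it does not exist. Markov's inequality gives $\Pr(\widehat\sigma<\sigma)\le2\eta$. Freezing has no effect up to $\widehat\sigma$, so Lemma 4 applies with $a_*=c_1N_0$.

Consequently $\mathbb E|W'_0-W_0|\le7\eta$. The idealized estimate misses by more than $1/32$ with probability at most $224\eta<1/16$.

The plan depends only on $H$ and contains $H^{O(1)}=2^{O(L)}$ labels. For sufficiently large $L$, a replacement occurs with probability at most $2^{O(L)-L^2}\le1/16$. ∎

### Theorem 1 (a plan for all supported queries)

*Proof.* Treat leaf values as constant functions. Extend each $f_v$ to $\mathbb R$ by its endpoint values.

Put $\delta_q=\frac12(31/32)^q$. We construct estimators $\mathcal E_q$, with plans of size $S_q$, that estimate $V_v$ at any node $v$ within $\delta_q$ with probability at least $3/4$. The estimator $\mathcal E_0$ returns $1/2$, and $S_0=1$.

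Suppose $\mathcal E_0,\dots,\mathcal E_q$ are given. Write $\delta=\delta_q$, and let $P=D^{O(1)}$ be the plan size in Theorem 2 for $H=D+1$.

**Coarse labels.** Let $Y^j(v)$ be the median of $n_j$ independent runs of $\mathcal E_j$ at $v$, with $n_j$ chosen below. Its target is $V_v$ and its tolerance is $\delta_j$. Let $\mu(v)$ be the mean of the idealized $Y^q(c)$ for $c\sim\pi_v$. We estimate it by

$$\widehat\mu(v)=\frac12+\sum_{j=1}^q\big(\text{mean of }N_j\text{ copies of }Y^j(c)-Y^{j-1}(c)\big).$$

Each copy uses a fresh child $c$, and $N_j=C_0PD^22^{q-j}$. The sum telescopes, so this estimate is unbiased. Its variance is at most

$$\sum_{j=1}^q\frac{4\delta_{j-1}^2}{N_j}=O\Big(\frac{\delta^2}{C_0PD^2}\Big).$$

Give $\widehat\mu$ tolerance $\delta/(64D)$. For a large constant $C_0$, Chebyshev's inequality bounds its miss probability by $1/(16P)$.

**The residual query.** Along a random path $v_0=v,v_1,\dots$, use the records $(v_t,Y^q(v_t),\widehat\mu(v_t))$. Define

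$$\widetilde U_t=\frac{V_{v_t}-Y^q(v_t)}\delta,\qquad g_t(y)=\operatorname{clip}_1\Big(\frac{f_{v_t}(\widehat\mu(v_t)+\delta y)-Y^q(v_t)}\delta\Big).$$

Each $g_t$ is 1-Lipschitz, and $|\widetilde U_t|\le1$. Since $\mathbb E_tV_{v_{t+1}}=\mu(v_t)+\delta\,\mathbb E_t\widetilde U_{t+1}$, equation (1) gives

$$|\widetilde U_t-g_t(\mathbb E_t\widetilde U_{t+1})|\le\frac1{64D}.$$

At level $D$ the node is a leaf, so $g_D$ is the constant $\widetilde U_D$. The solution $U$ in Lemma 1 therefore satisfies $|U_0-\widetilde U_0|\le1/64$.

Apply Theorem 2 to the rewards $2\gamma_tr_t$ of Section 4.2. It returns an estimate $\widehat W$ of $2Q_0$. Let $\mathcal E_{q+1}$ output $Y^q(v)+\delta\widehat W/2$. With probability at least $7/8$, its idealized error is at most

$$\delta\Big(\frac1{64}+\frac{15}{16}+\frac1{64}\Big)=\delta_{q+1}.$$

**Replacements and size.** The stage uses $P$ records, so replacements of $\widehat\mu$ have total probability at most $1/16$. It uses at most $D^{O(1)}2^{q-j}$ labels $Y^j$, each of which misses with probability at most $e^{-n_j/8}$. Taking $n_j=O(\log D+q-j)$ makes the total over all $j$ at most $1/16$. The real estimator thus succeeds with probability at least $3/4$.

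Its plan is the plan of Theorem 2, with the label plans attached at every node. It depends only on $D$ and $q$. For an absolute constant $C_1$,

$$S_{q+1}\le D^{C_1}\sum_{j=0}^q4^{q-j}S_j.$$

Induction gives $S_q\le(8D^{C_1})^q$. The first $q$ with $\delta_q\le\varepsilon$ is $O(\log(1/\varepsilon))$. ∎

### Theorem 3 (a lower bound for every synopsis)

*Proof.* Let $\mathcal F$ be a family of subsets of $\{1,\dots,D\}$. Order it by declaring $J>I$ when the largest element of the symmetric difference belongs to $J$. Choose independent uniform bits $u_J$ for $J\in\mathcal F$. In row $x$, store the bit

$$\bigoplus_{J\in\mathcal F}u_J\prod_{t\in J}x_t.$$

We show that knowing $u_J$ for all $J>I$ lets us recover $u_I$ with one query.

For (a), let $\mathcal F$ consist of all sets of size at most $k$. The query's leaf value is the stored bit XORed with the known terms $J>I$. Put

$$\lambda_t=2^{-|I\cap(t,D]|},\qquad P_t=\bigoplus_{\substack{J\in\mathcal F,\ J\le I\\J\cap(t,D]=I\cap(t,D]}}u_J\prod_{j\in J,\ j\le t}x_j.$$

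We choose the functions so that the group $(x_1,\dots,x_t)$ has value $\lambda_tP_t$. This holds at $t=D$. To pass from level $t$ to level $t-1$, consider two cases.

- Suppose $t\notin I$. No set in the sum contains $t$, since such a set would exceed $I$. The two children have equal values and $P_{t-1}=P_t$. Use the identity function.
- Suppose $t\in I$. Then $P_{t-1}$ is the XOR of $P_t$ at the two children. Use $f(y)=\max(0,\min(y,\lambda_t-y))$. It maps the possible averages $0,\lambda_t/2,\lambda_t$ to $0,\lambda_t/2,0$, which gives $\lambda_{t-1}P_{t-1}$.

All these functions are 1-Lipschitz. The root value is $2^{-|I|}u_I$, so error below $2^{-k-1}$ reveals $u_I$.

For (b), let $\mathcal F$ consist of all subsets of the multiples of $g+1$ in $\{1,\dots,D\}$. Use the same construction, with amplitude $\lambda=1$ at each XOR step. In the $g$ steps that follow an XOR step, replace the identity by $y\mapsto\min(1,2^{1/g}y)$. These maps are $(1+\gamma)$-Lipschitz and restore the amplitude to one. The root value is $u_I$.

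In both cases, let $M$ be the synopsis and $R$ the shared randomness. Each $u_I$ can be recovered from $M$, $R$ and $(u_J)_{J>I}$ with probability at least $2/3$. The chain rule for mutual information and Fano's inequality give

$$S\ge \mathrm I(M;u\mid R)=\sum_{I\in\mathcal F}\mathrm I\big(M;u_I\mid R,(u_J)_{J>I}\big)\ge(1-h_2(1/3))|\mathcal F|\ge\frac{|\mathcal F|}{13},$$

where $h_2$ is binary entropy and $M$ is stored in a field of $S$ bits. ∎

## References

[1] Y. Park, B. Mozafari, J. Sorenson, J. Wang. VerdictDB: Universalizing approximate query processing. SIGMOD, 2018. arXiv:1804.00770.

[2] S. Acharya, P. Gibbons, V. Poosala, S. Ramaswamy. Join synopses for approximate query answering. SIGMOD, 1999.

[3] D. Huang, D. Y. Yoon, S. Pettie, B. Mozafari. Joins on samples: A theoretical guide for practitioners. PVLDB 13(4), 2019.

[4] N. Sheoran et al. A step toward deep online aggregation. arXiv:2303.04103, 2023.

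[5] T. Rainforth, R. Cornish, H. Yang, A. Warrington, F. Wood. On nesting Monte Carlo estimators. ICML, 2018.

[6] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.

[7] Y. Sun, G. Wang, J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.

[8] B. Şen, Y. Hu, D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.

[9] C. Beck, A. Jentzen, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989, 2020.

[10] D. A. Goldberg, Y. Chen. Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.

[11] M. B. Giles. Multilevel Monte Carlo path simulation. Operations Research 56, 2008.

[12] J. Cvitanić, I. Karatzas. Backward stochastic differential equations with reflection and Dynkin games. Annals of Probability 24, 1996.

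[13] A. C. Yao. Space-time tradeoff for answering range queries. STOC, 1982.

[14] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and Its Applications 16, 1971.

[15] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. JCSS 57, 1998.

[16] E. Arıkan. Channel polarization. IEEE Transactions on Information Theory 55, 2009.
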